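\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Mach}{\mathfrak{M}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sym}{sym}

\begin{document}
\title{Distributed Stabilization over Time-Varying Graphs: Undecidability with One Sensor and Twelve Actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an LTI plant whose sensor and actuators communicate over a graph that switches arbitrarily within a given finite set. Each node learns its own neighbors but is not told the whole graph. For state estimation, and for control with a single actuator, the age-of-information determines what is possible, and feasibility reduces to a connectivity test. We prove that with twelve actuators no test exists. For every fixed stabilizable and detectable plant with spectral radius above one, including $x[k+1]=2x[k]+\sum_i u_i[k]$, it is undecidable whether some distributed controller keeps the state bounded under bounded disturbances. This holds with one sensor, identical actuators, and undirected graphs that are subgraphs of one tree; the tree and the set of graphs form the input. It holds even though the best-informed actuator always has information of bounded age. The tolerable instability cannot be approximated either. For any $\delta>0$, no algorithm separates networks over which every stabilizable and detectable plant can be exponentially stabilized from networks over which no plant with spectral radius at least $1+\delta$ can be stabilized. Mean-square stabilizability of the scalar plant above is also undecidable when the graphs are drawn independently over time from a given distribution, which may correlate the links. The proof shows that dividing one control command among the actuators can be as hard as the halting problem.
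\end{abstract}

\section{Introduction}
A linear time-invariant (LTI) plant admits a stabilizing output-feedback controller exactly when it is stabilizable and detectable, and both properties can be checked by rank tests. Much of the theory of networked systems is a search for the corresponding test when sensing and actuation are spread over the nodes of a graph. For a fixed graph such tests are known, both for estimation \cite{park,mitraTAC,wangmorse} and for control \cite{wangdavison,gong,liu}. For time-varying graphs, Mitra, Richards, Bagchi and Sundaram \cite{mitra} identified the age-of-information as the quantity that matters for estimation. By keeping track of how stale each estimate is, their observer follows a jointly observable plant, however unstable, under a weak form of joint strong-connectivity.

A main use of such estimates is to close a feedback loop. This leads to the control counterpart of the question of minimal requirements posed in \cite{mitra}: \emph{which time-varying networks allow a given unstable plant to be stabilized?} One might expect the answer to be that fresh information must keep reaching the actuators. We show that this is not enough. In fact, for arbitrary switching within a finite set of graphs, the question has no answer that an algorithm can check.

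\textbf{Related Work}: Work on switching networks since \cite{mitra} includes observers for marginally stable plants \cite{liuhuang}, consensus and observer designs for exponentially unstable leaders \cite{chen}, an exact stability condition for observers with commutative coupling \cite{koo}, and observers over random networks \cite{do}. Distributed feedback for multi-channel plants is developed in \cite{liu,zhao}. These papers analyze particular architectures. Exact stability conditions that optimize over the processing at the nodes are known for erasure links that feed a single controller \cite{gupta2,guptaN}, and an exact condition is known for a scalar plant with one unreliable actuation channel \cite{ranade}. In those settings, one decision maker chooses the input.

Undecidability is known for several neighboring problems. Boundedness of all products of a given set of matrices is undecidable \cite{blondel}, although the growth rate of the products can be approximated to any accuracy. Stability of saturated linear systems is undecidable \cite{saturated}. So are distributed synthesis from temporal specifications \cite{pnueli}, including over dynamic links \cite{berard,bollig}, and the solvability of general distributed tasks \cite{gafni}. In all of these results, the computation is encoded in the dynamics or in the specification. In our problem, the plant is fixed and may be scalar, the specification is boundedness, and the switching is unconstrained. The closest problem of this kind is exact consensus under arbitrary switching within a finite set of graphs, and that problem is decidable \cite{coulouma}.

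\textbf{Contributions}: Our main result, Theorem \ref{thm:main}, converts a two-counter machine and a rational $\delta>0$ into a finite set of graphs with one sensor and twelve identical actuators. If the machine halts, the network can emulate a perfect link with a constant delay, so every stabilizable and detectable plant can be exponentially stabilized over it. If the machine does not halt, no plant with spectral radius at least $1+\delta$ can be stabilized. The latter statement covers all deterministic causal controllers, with no limit on memory or message size.

It follows that stabilizability is undecidable for every fixed stabilizable and detectable plant with spectral radius above one (Corollary \ref{cor:undec}). For the scalar plant with pole $2$, the unavoidable overshoot on stabilizable networks has no computable bound in terms of the number of nodes (Corollary \ref{cor:overshoot}), and mean-square stabilizability over i.i.d.\ graphs is undecidable (Theorem \ref{thm:random}). The number of auxiliary nodes grows with the machine, and the links switch in a correlated way.

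The source of the difficulty is that a duplicated estimate is harmless, whereas a duplicated control action is not. The actuators that receive a command must apply shares of it that add up to one, without knowing who else received it. We design the graphs so that such shares correspond to polynomial solutions of a linear system that describes a halting computation. When there is no solution, we construct a \emph{signed} measure on switching sequences under which every actuator appears to be cut off from the sensor.

\section{Problem Formulation and Background}
\label{sec:prob}
\textbf{System and Measurement Model}: The node set $\mathcal V$ has $N$ elements. It contains a sensor $s$ and a set $\mathcal A$ of actuators, with $s\notin\mathcal A$. The remaining nodes only communicate. The plant is
\begin{equation}
\begin{aligned}
x[k+1]&=Ax[k]+B\sum_{i\in\mathcal A}u_i[k]+w[k],\\
y[k]&=Cx[k]+v[k],
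\end{aligned}
\label{eq:plant}
\end{equation}
where $x[k]\in\R^n$, and $w$ and $v$ are disturbances. Only $s$ measures $y$, and actuator $i$ chooses $u_i$. We write $\rho(A)$ for the spectral radius. The \emph{scalar plant with pole $a$} has $A=a$ and $B=C=1$.

\textbf{Communication Network Model}: A \emph{network} consists of $\mathcal V$, $s$, $\mathcal A$, and a finite nonempty set $\GG$ of directed graphs on $\mathcal V$. An undirected edge stands for two opposite directed edges. A \emph{switching sequence} is any sequence of graphs $\G[k]\in\GG$, $k\geq0$. Time-step $k$ proceeds in the following order.
\begin{enumerate}
\item The sensor reads $y[k]$.
\item Each node forms a message from the data it holds.
\item Each node receives the messages and the labels of its in-neighbors in $\G[k]$.
\item Each actuator chooses $u_i[k]$ from the data it holds.
\end{enumerate}
All nodes know the plant, the network, and the time. A \emph{controller} is any collection of deterministic rules for items 2 and 4. The rules may be nonlinear, discontinuous, and time-varying.

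\begin{definition}
A controller \emph{stabilizes} the plant if $\sup_k\|x[k]\|<\infty$ for every initial state, every switching sequence, and all bounded $w,v$. It \emph{exponentially stabilizes} the plant if there are $\gamma>0$ and $\theta\in(0,1)$ such that, in every execution,
\[
\|x[k]\|\leq\gamma\theta^k\|x[0]\|+\gamma\sup_t\big(\|w[t]\|+\|v[t]\|\big).
\]
\end{definition}

Our \textbf{goal} is to determine whether the existence of a stabilizing controller can be decided from the description of the network.

\textbf{Background}: Suppose the sensor can issue a command $c[k]$ at each step $k\geq0$, and the nodes can guarantee
\begin{equation}
\sum_{i\in\mathcal A}u_i[k+n_0]=c[k]
\label{eq:delay}
\end{equation}
for a fixed $n_0$, with zero inputs before step $n_0$. An input delay preserves stabilizability and detectability. Hence, under \eqref{eq:delay}, an LTI controller placed at the sensor exponentially stabilizes any stabilizable and detectable plant. Together with the freshness argument of \cite{mitra}, this settles the cases in which no coordination is needed. We record them for comparison; the short proof is in Appendix \ref{app:cor}.

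\begin{proposition}
\label{prop:easy}
Let the plant be stabilizable and detectable, with $\rho(A)>1$.
\begin{enumerate}
\item[(i)] With zero inputs, node $i$ can estimate $x$ with bounded error, for all initial states, switching sequences and bounded disturbances, if and only if every graph in $\GG$ has a path from $s$ to $i$.
\item[(ii)] Suppose there is one actuator, or that every actuator is told $\G[k]$ at step $k$. Then the plant can be stabilized if and only if every graph in $\GG$ has a path from $s$ to some actuator.
\end{enumerate}
\end{proposition}

A \emph{two-counter machine} $\Mach$ has two nonnegative integer counters and finitely many states, among them an initial state $q_0$ and a halting state $q_h\neq q_0$. Each state other than $q_h$ carries one instruction. The instruction either increments a counter and moves to a specified state, or tests a counter. A test moves to one specified state if the counter is zero; otherwise it decrements the counter and moves to a second specified state. We use the following classical result \cite{minsky}.

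\begin{lemma}
\label{lem:minsky}
It is undecidable whether a given two-counter machine halts when started at $q_0$ with both counters at zero.
\end{lemma}

\section{An Illustrative Example}
\label{sec:example}
Consider the scalar plant with pole $a$ and two actuators. In graph $\G_1$ the sensor is linked only to actuator 1, and in $\G_2$ only to actuator 2. If $\GG=\{\G_1,\G_2\}$, the actuator that hears the sensor applies $-ay[k]$, and every $a$ can be stabilized.

Now add the graph $\G_{12}$, which contains both links. Information becomes no less fresh, but an actuator that hears the sensor no longer knows whether it acts alone. Applying $-\tfrac23ay[k]$ on each reception multiplies the state by $\pm a/3$, which suffices when $|a|<3$.

No controller achieves a better rate. To see this, give the graphs $\G_1,\G_2,\G_{12}$ the weights $1,1,-1$, and give a sequence of $L$ graphs the product of their weights. These products sum to $1$. For each sequence, compare two disturbance-free executions whose initial states differ by $\xi$. If actuator $i$ never hears the sensor, its inputs agree in the two executions. Otherwise, exchange $\G_i$ and $\G_{12}$ at the last step at which it hears the sensor. This reverses the sign of the weight and leaves all inputs of actuator $i$ unchanged. The inputs therefore cancel from the weighted sum of the final state differences, and that sum equals $a^L\xi$. Since there are $3^L$ sequences, one of them yields a difference of at least $(|a|/3)^L|\xi|$.

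The example is a control version of the lossy-link model \cite{santoro}, and $1/3$ is the known optimal contraction rate for two-agent consensus in that model \cite{fugger}. In the next section we replace the numerical weights by formal linear expressions. Evaluating these at suitable operators will let the same cancellation follow a computation.

\section{Construction}
\label{sec:construction}
Fix a machine $\Mach$ and an integer $D\geq1$. We construct, in turn, a system of equations, an alphabet, and a network with one graph for each letter.

\subsection{The equations}
Let $P=\R[X,Y,Z,U]$. For $j=4,\dots,12$, Table \ref{tab:types} lists an affine form $\ell_j$ and generators of a subalgebra $R_j\subseteq P$ that contains the constants. Put $H_j=\ell_jR_j$, and note that $\ell_j\in R_j$. These nine spaces do not depend on $\Mach$. Each will correspond to one actuator.

\begin{table}[t]
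\caption{The spaces $H_j=\ell_jR_j$.}
\label{tab:types}
\centering
\begin{tabular}{c|c|c}
$j$ & generators of $R_j$ & $\ell_j$\\ \hline
4 & none & $1$\\
5 & $X$ & $1$\\
6 & $Y$ & $1$\\
7 & $X,\ Y,\ U$ & $1$\\
8 & $X,\ Y,\ Z+U$ & $1$\\
9 & $X,\ Y,\ Z$ & $Z$\\
10 & $X,\ Y,\ Z$ & $Z-1$\\
11 & $X,\ Y,\ Z$ & $Z-X$\\
12 & $X,\ Y,\ Z$ & $Z-Y$
\end{tabular}
\end{table}

As in \cite{mayr}, we represent counter values $n_1,n_2$ by the monomial $X^{n_1}Y^{n_2}$. An increment instruction gives one \emph{move}. A test gives two, a decrement and a zero move. A move $e$ takes the configuration $(q_e^-,m_e^-\phi)$ to $(q_e^+,m_e^+\phi)$, where $\phi$ is a monomial in $X,Y$. For the first counter, $(m_e^-,m_e^+)$ is $(1,X)$ for an increment and $(X,1)$ for a decrement. For a zero move it is $(1,1)$, and $\phi$ must be a power of $Y$. For the second counter, exchange $X$ and $Y$.

For each zero move $e$, introduce a single unknown polynomial, denoted by both $f_e^-$ and $f_e^+$. It ranges over $H_6$ if the first counter is tested, and over $H_5$ otherwise. For each increment or decrement $e$, introduce seven unknowns
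\begin{gather*}
f_e^-,\,f_e^+,\,F_e'\in H_7,\qquad F_e''\in H_8,\qquad F_e\in H_9,\\
S_e^\pm\in(Z-m_e^\pm)\,\R[X,Y,Z],
\end{gather*}
where the last space is $H_{10}$, $H_{11}$ or $H_{12}$. Impose
\begin{align}
F_e+F_e'-F_e''&=0,\label{eq:lin}\\
F_e-S_e^--f_e^-&=0,\label{eq:minus}\\
F_e-S_e^+-f_e^+&=0.\label{eq:plus}
\end{align}
Finally, for each state $q\neq q_h$, impose
\begin{equation}
\sum_{e:\,q_e^-=q}f_e^--\sum_{e:\,q_e^+=q}f_e^+=
\begin{cases}1,&q=q_0,\\0,&q\neq q_0.\end{cases}
\label{eq:flow}
\end{equation}
Informally, \eqref{eq:lin} forces $F_e=Z\phi_e$ with $\phi_e\in\R[X,Y]$. Then \eqref{eq:minus} and \eqref{eq:plus} give $f_e^\pm=m_e^\pm\phi_e$, and \eqref{eq:flow} asks for a unit flow from the initial configuration to a halting one.

Number the equations $g=1,\dots,r$, starting with \eqref{eq:flow} for $q_0$, and call the unknowns $h_1,h_2,\dots$. The system then reads
\begin{equation}
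\sum_{\alpha\geq1}c_{g\alpha}h_\alpha=
\begin{cases}1,&g=1,\\0,&g>1,\end{cases}
\qquad h_\alpha\in H_{j(\alpha)},
\label{eq:system}
\end{equation}
where the $c_{g\alpha}$ are integers.

\subsection{The alphabet}
Let $V$ be the real vector space with basis
\[
\mathcal B=\{1,X,Y,Z,U,T_1,\dots,T_r\},
\]
and let $\|\cdot\|_1$ be the sum of the absolute values of the coordinates. Define
\begin{equation}
\tau_0=1-T_1,\qquad \tau_\alpha=\sum_gc_{g\alpha}T_g\quad(\alpha\geq1),
\label{eq:tau}
\end{equation}
and set $j(0)=4$. Each letter $\sigma$ of the alphabet $\Sigma$ has a weight $\omega(\sigma)\in V$ with integer coordinates. All letters introduced below are distinct, even when their weights agree.

For each $j=4,\dots,12$, the \emph{letters of type $j$} are:
\begin{itemize}
\item one \emph{gate}, with weight $\ell_j$;
\item one letter for each listed generator of $R_j$, with that generator as its weight;
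\item one \emph{selector} for each $\alpha\geq0$ with $j(\alpha)=j$, with weight $\tau_\alpha$.
\end{itemize}
Add one more letter, whose weight is chosen so that all the weights so far sum to $1-\sum_{b\in\mathcal B}b$. Call all of these letters \emph{primary}, and let $E\geq1$ be the sum of $\|\omega(\sigma)\|_1$ over them.

For each $b\in\mathcal B$, add \emph{chain letters} $(b,0),\dots,(b,2E)$, where $(b,l)$ has weight $(-1)^lb$. This completes $\Sigma$. The weights in the chain of $b$ sum to $b$, so
\begin{equation}
\sum_{\sigma\in\Sigma}\omega(\sigma)=1.
\label{eq:total}
\end{equation}
Put $K=\sum_{\sigma\in\Sigma}\|\omega(\sigma)\|_1$.

Next we define subsets of $\Sigma$, called \emph{classes}, in three colors.
\begin{itemize}
\item Color 1: the pairs $\{(b,2l),(b,2l+1)\}$, $0\leq l<E$.
\item Color 2: the pairs $\{(b,2l+1),(b,2l+2)\}$, $0\leq l<E$.
\item Color 3: one class for each primary letter $\sigma$. If $\omega(\sigma)=\sum_bn_bb$, the class contains $\sigma$ and, for each $b$, exactly $|n_b|$ chain letters of weight $-\operatorname{sign}(n_b)\,b$.
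\end{itemize}
We choose the classes of color 3 to be disjoint and to avoid the letters $(b,0)$. This is possible because each chain has $E$ other letters of each sign. Thus classes of the same color are disjoint, every letter lies in some class, and \emph{the weights in every class sum to zero}.

\subsection{The network}
Each actuator $i\in\{1,\dots,12\}$ is assigned a partition of $\Sigma$ into \emph{cells}. For $i\leq3$, the cells are the classes of color $i$ and the singletons of all other letters. For $i\geq4$, the cells are the singletons of the letters of type $i$ and one cell containing all other letters.

For $\sigma\in\Sigma$, the undirected graph $\G_\sigma$ has the following edges.
\begin{enumerate}
\item For each $i$, there is a path $s,p_{i,1},\dots,p_{i,D}$ through new nodes. Its $D$ edges are present for every $\sigma$.
\item For $i\leq3$, the edge between $p_{i,D}$ and actuator $i$ is present exactly when $\sigma$ lies in a class of color $i$.
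\item For $i\geq4$, there is a relay node $z_i$. The edge between $p_{i,D}$ and $z_i$ is present exactly when $\sigma$ is a selector of type $i$. The edge between $z_i$ and actuator $i$ is present exactly when $\sigma$ is the gate of type $i$.
\item Each actuator has a private leaf for each of its cells, joined to it exactly when $\sigma$ lies in that cell. The sensor has a private leaf for each letter, joined to it exactly when $\sigma$ is that letter.
\end{enumerate}
We write $\GG(\Mach,D)$ for the network with graphs $\G_\sigma$, $\sigma\in\Sigma$. By item 4, the sensor learns the current letter during each step, and each actuator learns the cell that contains it. The union of the graphs is a tree. \emph{Branch $i$} is the component containing actuator $i$ after $s$ is deleted from this tree.

\section{Guarantees for the Construction}
\subsection{Statement of the Results}
Proofs are deferred to Appendices \ref{app:main} and \ref{app:cor}.

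\begin{theorem}
\label{thm:main}
Let $\Mach$ be a two-counter machine, let $\delta>0$ be rational, and let $D$ be the least positive integer with $(1+\delta)^D\geq2K$. The network $\GG(\Mach,D)$ is computable from $(\Mach,\delta)$ and has the following properties.
\begin{enumerate}
\item[(i)] It has one sensor and twelve actuators, and its graphs are undirected subgraphs of one tree. Under every switching sequence, at every step $k\geq D$, forwarding delivers the sensor's message from step $k-D$ to some actuator.
\item[(ii)] If $\Mach$ halts, every stabilizable and detectable plant \eqref{eq:plant} can be exponentially stabilized over it. The controller has finite-dimensional memory and is linear in the measurements.
\item[(iii)] If $\Mach$ does not halt, no plant with $\rho(A)\geq1+\delta$ can be stabilized over it. For every controller and initial state, some switching sequence and some summable disturbance $w$, with $v=0$, make the state unbounded.
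\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:undec}
(\textbf{Undecidability}) Fix any stabilizable and detectable plant with $\rho(A)>1$. No algorithm decides, given a network, whether the plant can be stabilized over it. This remains true for networks with property (i) of Theorem \ref{thm:main} for some $D$.

Moreover, let $a^*$ be the supremum of $|a|$ over the scalar plants that can be stabilized over a network. For each $\delta>0$, no algorithm distinguishes networks with $a^*=\infty$ from networks with $a^*\leq1+\delta$.
\end{corollary}

\begin{corollary}
\label{cor:overshoot}
(\textbf{Overshoot}) Consider the scalar plant with pole $2$. There is no computable function $\Gamma$ with the following property: every $N$-node network over which the plant can be stabilized admits a controller that keeps $|x[k]|\leq\Gamma(N)$, for all $k$ and all switching sequences, whenever $|x[0]|\leq1$ and $w=v=0$.
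\end{corollary}

\subsection{Implications}
\begin{remark}
All the networks in Theorem \ref{thm:main} pass the connectivity test of Proposition \ref{prop:easy}(ii). Each would support every stabilizable and detectable plant if the actuators were told the current graph. The undecidability is therefore due to what the actuators do not know about one another.
\end{remark}

\begin{remark}
Fix a plant as in Corollary \ref{cor:undec}. Any sufficient condition that an algorithm can check must reject some network over which \emph{every} stabilizable and detectable plant can be stabilized. Any such necessary condition must accept some network with $a^*\leq1+\delta$. This applies to cut conditions, rank tests, and linear matrix inequalities of computable size.
\end{remark}

\begin{remark}
Part (ii) of Theorem \ref{thm:main} gives a strong form of stability, and part (iii) excludes a weak one. Every notion between the two is therefore undecidable as well. Lemma \ref{lem:amplify} below gives the same conclusion for disturbance-free plants, provided the bound on the state is required to be uniform over switching sequences.
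\end{remark}

\begin{remark}
Our switching sequences need not be jointly strongly-connected, so there is no conflict with \cite{mitra}. Each individual actuator can be cut off forever, which is the situation that redundant actuators are meant to cover. The sets $\GG(\Mach,D)$ are also not closed under adding edges.
\end{remark}

\section{Stabilization over Random Networks}
Stochastically changing graphs are proposed in \cite{mitra} as a direction for further study. Suppose now that the graphs $\G[k]$ are independent and have a common distribution that is known to the nodes. A controller is \emph{mean-square stabilizing} if $\sup_k\mathbb E\|x[k]\|^2<\infty$ for every initial state and all bounded deterministic disturbances.

\begin{theorem}
\label{thm:random}
For the scalar plant with pole $2$, it is undecidable whether a mean-square stabilizing controller exists, given a network and a rational probability distribution on its graphs. This remains true with one sensor, twelve actuators, and undirected graphs that are subgraphs of one tree.
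\end{theorem}

The proof is in Appendix \ref{app:random}. It uses links that are correlated within a time-step. Unlike Corollary \ref{cor:undec}, the theorem makes no claim about approximation.

\section{Conclusion}
Under arbitrary switching within a finite set of graphs, the networks that permit estimation from a single sensor can be recognized by a path search. We proved that the networks that permit stabilization by twelve actuators cannot be recognized by any algorithm, even for a fixed scalar plant, and that their tolerable instability cannot be approximated. Exact and checkable conditions for distributed control must therefore restrict the network model. We do not know the least number of actuators for which undecidability holds. We also leave open the cases of independently failing links and of graph sets that are closed under adding edges.

\appendices
\section{Proof of Theorem \ref{thm:main}}
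\label{app:main}
We first outline the argument. Lemma \ref{lem:equations} shows that a halting run solves \eqref{eq:system}, and that otherwise there is a bounded dual certificate. Lemmas \ref{lem:kernel} and \ref{lem:share} turn a solution into shares that add up to one. In that argument, actuators 1--3 allow us to identify each letter with its weight, and actuators 4--12 supply the unknown polynomials. Lemma \ref{lem:amplify} turns a dual certificate into a signed measure like the one in Section \ref{sec:example}.

We say that $\Mach$ \emph{halts within size $L$} from a configuration if its run from there reaches $q_h$ and the sum of the counters never exceeds $L$. If no configuration is named, the initial one is meant.

\begin{lemma}
\label{lem:equations}
(a) If $\Mach$ halts, then \eqref{eq:system} has a solution.

(b) Suppose $\Mach$ does not halt within size $L$. Then there are linear functionals $\lambda_1,\dots,\lambda_r$ on $P$, of absolute value at most $1$ on every monomial, such that $\lambda_1(1)=1$ and
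\begin{equation}
\sum_gc_{g\alpha}\lambda_g(h)=0
\label{eq:dual}
\end{equation}
for every $\alpha\geq1$ and every $h\in H_{j(\alpha)}$ of degree at most $L$.
\end{lemma}

\begin{proof}
(a) Let $\phi_e$ be the sum of the monomials $\phi$ over all uses of move $e$ in the halting run. Set $f_e^\pm=m_e^\pm\phi_e$. For increments and decrements, also set
\begin{gather*}
F_e=Z\phi_e,\qquad F_e'=U\phi_e,\qquad F_e''=(Z+U)\phi_e,\\
S_e^\pm=(Z-m_e^\pm)\phi_e.
\end{gather*}
These polynomials lie in the required spaces and satisfy \eqref{eq:lin}--\eqref{eq:plus}. The sums in \eqref{eq:flow} telescope along the run.

(b) For each state $q$, define a functional $\chi_q$ on monomials as follows. It vanishes on monomials that contain $Z$ or $U$. For a monomial $\phi$ in $X,Y$, let $\chi_q(\phi)=0$ if $\Mach$ halts within size $L$ from $(q,\phi)$, and let $\chi_q(\phi)=1$ otherwise. Then $\chi_{q_0}(1)=1$, and $\chi_{q_h}$ vanishes in degrees at most $L$. Since $\Mach$ is deterministic,
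\begin{equation}
\chi_{q_e^-}(m_e^-\phi)=\chi_{q_e^+}(m_e^+\phi)
\label{eq:invariant}
\end{equation}
whenever $\phi$ is allowed for move $e$ and both arguments have degree at most $L$.

Define an $\R[X,Y]$-linear map $\Theta:P\to P$ by
\[
\Theta(Z^l)=Z^l,\qquad\Theta(Z^{l-1}U)=-Z^l/l\qquad(l\geq2),
\]
and let it vanish on all other monomials in $Z,U$. It annihilates every power of $U$ and every power of $Z+U$, and hence $H_7$ and $H_8$. For $h\in H_9$, the difference $h-\Theta h$ is the part of $h$ that is linear in $Z$.

Let $\Lambda_e^\pm(h)=\chi_{q_e^\pm}(h|_{Z=m_e^\pm})$. We assign functionals to the equations as follows:
\begin{gather*}
\eqref{eq:lin}:\ -(\Lambda_e^--\Lambda_e^+)\circ\Theta,\qquad
\eqref{eq:minus}:\ \Lambda_e^-,\\
\eqref{eq:plus}:\ -\Lambda_e^+,\qquad
\eqref{eq:flow}:\ \chi_q.
\end{gather*}
The functionals $\chi_q$ and $\Lambda_e^\pm$ take values in $\{0,1\}$ on monomials, which gives the stated bound. It remains to check \eqref{eq:dual} for each kind of unknown.
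\begin{itemize}
\item For the unknown of a zero move, the left side is $\chi_{q_e^-}(h)-\chi_{q_e^+}(h)$. It vanishes by \eqref{eq:invariant}.
\item For $f_e^\pm\in H_7$, it is $\pm(\Lambda_e^\pm-\chi_{q_e^\pm})(h)$. It vanishes because $h$ does not contain $Z$.
\item For $S_e^\pm$, it is $\pm\Lambda_e^\pm(h)$. It vanishes because $Z-m_e^\pm$ divides $h$.
\item For $F_e'$ and $F_e''$, it vanishes because $\Theta h=0$.
\item For $F_e$, it is $(\Lambda_e^--\Lambda_e^+)(h-\Theta h)$. Here $h-\Theta h=Z\phi$, with $\phi\in\R[X,Y]$ of degree at most $L-1$, so \eqref{eq:invariant} applies.
\end{itemize}
In the first two cases, the absence of an equation for $q_h$ has no effect, since $\chi_{q_h}(h)=0$.
\end{proof}

We identify functions on $\Sigma^M$ with $(\R^\Sigma)^{\otimes M}$. Define
\[
\pi:\R^\Sigma\to V,\qquad\pi(\varphi)=\sum_\sigma\varphi(\sigma)\omega(\sigma).
\]
By \eqref{eq:total}, the constant function $\one$ has $\pi(\one)=1$. Let $\mathcal F_i\subseteq\R^\Sigma$ be the space of functions that are constant on each cell of actuator $i$. We call a product $\varphi_1\otimes\dots\otimes\varphi_M$ \emph{available to actuator $i$} in the following cases.
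\begin{itemize}
\item For $i\leq3$: some $\varphi_t$ is the indicator of a class of color $i$, and all later factors lie in $\mathcal F_i$. The earlier factors are arbitrary.
\item For $i\geq4$: all factors lie in $\mathcal F_i$, the first is the indicator of a selector of type $i$, and some later factor is the indicator of the gate of type $i$.
\end{itemize}
The next induction is a linear counterpart of the indistinguishability arguments used for consensus in \cite{coulouma}.

\begin{lemma}
\label{lem:kernel}
Let $\mathcal K_M$ be the span of the products of length $M$ that are available to actuators 1, 2 and 3. Then $\ker\pi^{\otimes M}\subseteq\mathcal K_M$.
\end{lemma}

\begin{proof}
We begin with two facts. First, the indicators of the classes span $\ker\pi$. They lie in $\ker\pi$, and modulo their span every function is a combination of the indicators of the letters $(b,0)$. Indeed, color 3 eliminates the primary letters, and colors 1 and 2 eliminate the other chain letters. The indicators of the letters $(b,0)$ map to a basis of $V$, so the first fact follows.

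Second, $\pi(\mathcal F_i)=V$ for $i\leq3$. This holds because $\{(b,2E)\}$ is a cell of actuator 1, and $\{(b,0)\}$ is a cell of actuators 2 and 3.

We now use induction on $M$. The first fact gives the case $M=1$. For $M>1$, put $\mathcal N=\ker\pi^{\otimes(M-1)}$. Then
\[
\ker\pi^{\otimes M}=\R^\Sigma\otimes\mathcal N+\ker\pi\otimes(\R^\Sigma)^{\otimes(M-1)}.
\]
The first summand lies in $\R^\Sigma\otimes\mathcal K_{M-1}$, which is contained in $\mathcal K_M$. The second is spanned by tensors $\varphi\otimes\Phi$, where $\varphi$ is the indicator of a class of some color $i$. By the second fact, $\Phi=\Phi'+\Phi''$ with $\Phi'\in\mathcal F_i^{\otimes(M-1)}$ and $\Phi''\in\mathcal N$. The tensor $\varphi\otimes\Phi'$ lies in $\mathcal K_M$ by definition, and $\varphi\otimes\Phi''$ lies in the first summand.
\end{proof}

\begin{lemma}
\label{lem:share}
Suppose $\Mach$ halts, and let $D\geq1$. There is an integer $n_0$ with the following property on $\GG(\Mach,D)$. For a command issued at any step $k_0$, each actuator $i$ can compute a number $Q_i$ at step $k_0+n_0$ such that $\sum_iQ_i=1$, and $Q_i=0$ unless actuator $i$ has received the command. The numbers $Q_i$ depend only on the graphs and range over a fixed finite set.
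\end{lemma}

\begin{proof}
Take a solution of \eqref{eq:system}, and set $h_0=1\in H_4$. By \eqref{eq:tau},
\begin{equation}
\sum_{\alpha\geq0}\tau_\alpha\otimes h_\alpha=1\otimes1\quad\text{in }V\otimes P.
\label{eq:identity}
\end{equation}
Each $h_\alpha$ is a linear combination of products of $\ell_{j(\alpha)}$ with generators of $R_{j(\alpha)}$. Pad these products with factors equal to $1$, so that all of them have the same number $d$ of factors.

Let $V_0\subseteq V$ be the span of $1,X,Y,Z,U$. Homogenization identifies the polynomials of degree at most $d$ with the symmetric tensors in $V_0^{\otimes d}$. This gives a linear map $\sym$ that sends a product of $d$ affine forms to the average of their tensor products over all orderings. With $M=d+1$, equation \eqref{eq:identity} yields
\[
\sum_{\alpha\geq0}\tau_\alpha\otimes\sym(h_\alpha)=1^{\otimes M}=\pi^{\otimes M}(\one^{\otimes M}).
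\]
Each tensor product on the left is the image under $\pi^{\otimes M}$ of a product available to actuator $j(\alpha)$. To obtain that product, replace $\tau_\alpha$, the factor $\ell_{j(\alpha)}$, and the generators by the indicators of their letters, and replace each padding factor by $\one$. Thus $\one^{\otimes M}$ differs from a combination of available products by an element of $\ker\pi^{\otimes M}$. Lemma \ref{lem:kernel} now gives
\begin{equation}
\sum_{i=1}^{12}Q_i(\sigma_1,\dots,\sigma_M)=1\quad\text{on }\Sigma^M,
\label{eq:shares}
\end{equation}
where each $Q_i$ is a linear combination of products available to actuator $i$.

To implement these functions, let $n_0=M(D+1)$, and let $\sigma_t$ be the letter in force at step $k_t=k_0+t(D+1)$. The sensor sends out its commands and the letters it has observed, with time-stamps, and all nodes forward them. The sensor can send $\sigma_{t-1}$ at step $k_{t-1}+1$. Hence, at step $k_t$, the message of $p_{i,D}$ contains the command and $\sigma_1,\dots,\sigma_{t-1}$.

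Consider a product available to $i\leq3$, with its class indicator in position $t$. The actuator knows whether $\sigma_t$ lies in that class. If it does not, the product is zero. If it does, the actuator receives the command and all earlier letters at step $k_t$, and it evaluates the later factors from the cells it observes.

An actuator $i\geq4$ evaluates its available products from its cells alone. If such a product is nonzero, then $\sigma_1$ is a selector of type $i$ and some later $\sigma_t$ is the gate. The command then reaches $z_i$ by step $k_1$ and the actuator by step $k_t$. Together with \eqref{eq:shares}, this proves the lemma.
\end{proof}

For the converse, let $\psi$ be a complex unit vector with $\psi^*A=\zeta\psi^*$ and $|\zeta|=\rho(A)$. To \emph{play} a word $\sigma_1\dots\sigma_L$ is to hold each graph $\G_{\sigma_t}$ in turn for $D$ steps. These steps form \emph{block $t$}. For use in Appendix \ref{app:random}, we allow steps with no edges to be inserted at fixed positions that do not depend on the word.

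\begin{lemma}
\label{lem:amplify}
Suppose $\Mach$ does not halt within size $L$, and let $D\geq1$. Fix a controller and the data held by all nodes before step $k_0$. For each word in $\Sigma^L$, played over steps $k_0,\dots,k_1-1$, let $x$ and $x'$ be the disturbance-free trajectories from two fixed states with $x'[k_0]-x[k_0]=\xi$. Then, for some word,
\[
\|x'[k_1]-x[k_1]\|\geq\rho(A)^{k_1-k_0}K^{-L}|\psi^*\xi|.
\]
\end{lemma}

\begin{proof}
\textbf{What an actuator knows:} Define the \emph{last contact} $t_i$ of actuator $i$ in a word as follows. For $i\leq3$, it is the largest $t$ such that $\sigma_t$ lies in a class of color $i$. For $i\geq4$, it is the largest $t$ such that $\sigma_t$ is a selector of type $i$ and some later letter is the gate of type $i$. Put $t_i=0$ if there is no such $t$. For $t\geq1$, the words with $t_i=t$ are partitioned into sets of the form
\begin{equation}
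\{\sigma_1\}\times\dots\times\{\sigma_{t-1}\}\times\mathcal C_t\times\dots\times\mathcal C_L,
\label{eq:box}
\end{equation}
where the $\mathcal C_l$ are cells of actuator $i$.

The nodes of branch $i$ take no measurements, and their only outside neighbor is $s$. The edges of the branch are determined by the cells of actuator $i$. By induction on time, the data of actuator $i$ are therefore determined by its sequence of cells, together with those messages of $s$ that can reach it along a time-respecting path in the branch.

Consider such a message sent at step $k_0$ or later. It must cross the switching edge at $p_{i,D}$ in a block with index at most $t_i$. It must first cross $D$ other edges, one per step, so it was sent in a block with index less than $t_i$. By causality, it depends only on the starting state and on $\sigma_1,\dots,\sigma_{t_i-1}$. This accounts for any signaling through the plant, since only $s$ observes the plant.

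Writing $\sigma$ for the word, we have
\begin{equation}
\psi^*\big(x'[k_1]-x[k_1]\big)=\zeta^{k_1-k_0}\psi^*\xi+\sum_{i=1}^{12}\Delta_i(\sigma),
\label{eq:difference}
\end{equation}
where
\[
\Delta_i(\sigma)=\sum_{k=k_0}^{k_1-1}\zeta^{k_1-1-k}\psi^*B\big(u_i'[k]-u_i[k]\big).
\]
By the preceding discussion, $\Delta_i$ vanishes when $t_i=0$ and is constant on each set \eqref{eq:box}.

\textbf{The signed measure:} Take the functionals of Lemma \ref{lem:equations}(b). Define a linear map $\W$ from $V$ to operators on $P$ as follows. The operator $\W(1)$ is the identity. The operators $\W(X),\W(Y),\W(Z),\W(U)$ multiply by the corresponding variable. The operator $\W(T_g)$ sends $h$ to the constant polynomial $\lambda_g(h)$.

Equip $P$ with the $\ell^1$ norm of the coefficients. Each of these operators has norm at most $1$ and raises the degree by at most $1$. For $\mathcal C\subseteq\Sigma$, let $\W_{\mathcal C}=\sum_{\sigma\in\mathcal C}\W(\omega(\sigma))$, and write $\W_\sigma$ for $\W_{\{\sigma\}}$. Define
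\[
\mu(\sigma_1\dots\sigma_L)=\text{constant term of }\W_{\sigma_1}\cdots\W_{\sigma_L}1.
\]
By \eqref{eq:total}, $\W_\Sigma$ is the identity. Hence
\begin{equation}
\sum_\sigma\mu(\sigma)=1,\qquad\sum_\sigma|\mu(\sigma)|\leq K^L.
\label{eq:mass}
\end{equation}

\textbf{Cancellation:} We claim that $\mu$ sums to zero over each set \eqref{eq:box}. It suffices to show that
\begin{equation}
\W_{\mathcal C_t}\W_{\mathcal C_{t+1}}\cdots\W_{\mathcal C_L}1=0.
\label{eq:cancel}
\end{equation}
For $i\leq3$, the cell $\mathcal C_t$ is a class, so $\W_{\mathcal C_t}=0$.

Let $i\geq4$. All polynomials that arise in \eqref{eq:cancel} have degree at most $L$, and we consider only such polynomials. The operators of the cells act as follows.
\begin{itemize}
\item A generator letter or the gate multiplies by an element of $R_i$. The gate maps $R_i$ into $H_i$.
\item A selector maps $R_i$ into $R_i$, because $R_i$ contains the constants. It annihilates $H_i$. For $\tau_\alpha$ with $\alpha\geq1$, this is \eqref{eq:dual}. For $\tau_0$, it follows from $H_4=\R$ and $\lambda_1(1)=1$.
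\item The operator of the remaining cell is the identity minus the sum of the operators above.
\end{itemize}
Thus every cell operator preserves both $R_i$ and $H_i$. Now evaluate \eqref{eq:cancel} from right to left, starting from $1\in R_i$. One of the cells $\mathcal C_{t+1},\dots,\mathcal C_L$ is the gate, and from that point on the polynomial lies in $H_i$. The selector $\mathcal C_t$ then annihilates it. This proves the claim.

Consequently, $\sum_\sigma\mu(\sigma)\Delta_i(\sigma)=0$ for every $i$. Multiplying \eqref{eq:difference} by $\mu(\sigma)$ and summing over all words leaves $\zeta^{k_1-k_0}\psi^*\xi$ on the right. The lemma follows from the second bound in \eqref{eq:mass}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Every step of Section \ref{sec:construction} is effective, and $K$ does not depend on $D$. Each letter lies in a class of some color $i\leq3$, and the path from $s$ to $p_{i,D}$ is always present. This proves (i).

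For (ii), apply Lemma \ref{lem:share} to the command $c[k]$ of every step $k$, and let actuator $i$ apply $u_i[k+n_0]=Q_ic[k]$. This input is well defined because $Q_i=0$ when the command has not arrived. The inputs satisfy \eqref{eq:delay}, so an LTI controller at the sensor exponentially stabilizes the plant. Commands and letters more than $n_0$ steps old can be discarded.

For (iii), we build one execution in stages $l=1,2,\dots$, with $v=0$ throughout. Choose a real vector $\xi$ with $\|\xi\|\leq2^{-l}$ and $\psi^*\xi\neq0$, and then choose $L$ with $2^L|\psi^*\xi|\geq2l$. Stage $l$ begins with one step under any graph, with $w$ equal to either $0$ or $\xi$. At the end of this step, the two choices give the same data at all nodes, and states that differ by $\xi$.

Since $\rho(A)^D\geq2K$, Lemma \ref{lem:amplify} supplies a word after which the two states are at least $2l$ apart. One of them has norm at least $l$. Keep that word and the corresponding choice of $w$, and proceed to the next stage. The resulting disturbance is summable, and the state is unbounded.
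\end{proof}

\section{Proofs of Proposition \ref{prop:easy} and the Corollaries}
\label{app:cor}
\begin{proof}[Proof of Proposition \ref{prop:easy}]
Let the target set be $\{i\}$ in (i) and $\mathcal A$ in (ii). Suppose every graph has a path from $s$ to the target set. Under forwarding, the set of nodes that hold a given packet grows at every step until it meets the target set. This takes at most $N-1$ steps.

In (i), the packet is the estimate of a Luenberger observer at $s$, which node $i$ propagates to the current time. In (ii), the packet is a command. It is applied $N-1$ steps later by the actuator with the smallest label among those that hold it. Under either hypothesis, each actuator knows whether it is that one, so \eqref{eq:delay} holds.

Conversely, suppose some graph has no such path, and hold that graph forever. The data of the target nodes are then independent of the plant. Two initial states that differ by $\xi$, with $\psi^*\xi\neq0$, give the same estimates and inputs, but their trajectories diverge from each other.
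\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:undec}]
For the first claim, fix a rational $\delta>0$ with $1+\delta\leq\rho(A)$. For the second, replace $\delta$ by a smaller positive rational. In both cases, an algorithm applied to the network of Theorem \ref{thm:main} would decide whether $\Mach$ halts. This contradicts Lemma \ref{lem:minsky}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:overshoot}]
Suppose $\Gamma$ exists. Given $\Mach$, build the network of Theorem \ref{thm:main} with $\delta=1$, and compute an $L$ with $2^L>2\Gamma(N)$. Suppose $\Mach$ halts, but not within size $L$. Then the plant can be stabilized. Yet by Lemma \ref{lem:amplify}, applied to the initial states $0$ and $1$, every controller allows $|x[DL]|\geq2^{L-1}>\Gamma(N)$, which is a contradiction. Hence $\Mach$ halts if and only if it halts within size $L$. The latter is decidable because it involves finitely many configurations, contradicting Lemma \ref{lem:minsky}.
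\end{proof}

\section{Proof of Theorem \ref{thm:random}}
\label{app:random}
\begin{proof}
Take $\GG(\Mach,1)$ and add the graph with no edges. Call a step \emph{idle} if this graph occurs, and \emph{active} otherwise. Put
\[
\eta=\frac1{K^2|\Sigma|},\qquad p=\frac{1-\eta}4.
\]
Let a step be idle with probability $p$, and let each $\G_\sigma$ have probability $(1-p)/|\Sigma|$. We show that a mean-square stabilizing controller exists exactly when $\Mach$ halts.

\textbf{The machine does not halt:} Compare the disturbance-free trajectories $x$ and $x'$ from the initial states $0$ and $1$. Condition on the positions of the active steps among the first $k$ steps, and let $L$ be their number. The word supplied by Lemma \ref{lem:amplify} has conditional probability $|\Sigma|^{-L}$. Therefore
\[
\mathbb E|x'[k]-x[k]|^2\geq4^k\,\mathbb E[\eta^L]=\big(4p+4(1-p)\eta\big)^k.
\]
The base is at least $1+2\eta$, so one of the two trajectories has unbounded second moment.

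\textbf{The machine halts:} The sensor and the actuators recognize active steps, since each of them then has a leaf as a neighbor. They can therefore run the procedure of Lemma \ref{lem:share} on the active steps alone.

Divide time into consecutive cycles, each of which ends with its $(n_0+1)$-th active step. In a cycle that occupies steps $k_0,\dots,k_1$, the command is $y[k_0]$. Actuator $i$ applies
\[
u_i[k_1]=-2^{k_1+1-k_0}Q_i\,y[k_0],
\]
and applies zero at the other steps. If $|w|,|v|\leq\beta$, then $|x[k_1+1]|\leq2\beta\,2^{k_1+1-k_0}$.

Fix $k$. Let $J$ be the time elapsed since the start of the cycle before the one that contains $k$, with $J=k$ during the first cycle. The last bound gives
\[
|x[k]|\leq(|x[0]|+3\beta)\,2^J.
\]
The $J$ steps before $k$ include at most $2n_0+2$ active steps. Hence, for every $j\geq0$,
\[
\mathbb P(J\geq j)\leq\sum_{l=0}^{2n_0+2}\binom jl p^{\,j-l}.
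\]
Since $0<4p<1$, the series $\sum_j4^j\,\mathbb P(J\geq j)$ is bounded independently of $k$. Thus $\sup_k\mathbb E|x[k]|^2<\infty$. The theorem now follows from Lemma \ref{lem:minsky}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{park}
S.~Park and N.~C. Martins, ``Design of distributed LTI observers for state omniscience,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~2, pp. 561--576, 2017.

\bibitem{mitraTAC}
A.~Mitra and S.~Sundaram, ``Distributed observers for LTI systems,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~11, pp. 3689--3704, 2018.

\bibitem{wangmorse}
L.~Wang and A.~S. Morse, ``A distributed observer for a time-invariant linear system,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~7, 2018.

\bibitem{wangdavison}
S.-H. Wang and E.~J. Davison, ``On the stabilization of decentralized control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~18, no.~5, pp. 473--478, 1973.

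\bibitem{gong}
Z.~Gong and M.~Aldeen, ``Stabilization of decentralized control systems,'' \emph{J. Math. Systems, Estimation, and Control}, vol.~7, 1997.

\bibitem{liu}
F.~Liu, L.~Wang, D.~Fullmer, and A.~S. Morse, ``Distributed feedback control of multi-channel linear systems,'' arXiv:1912.03890.

\bibitem{mitra}
A.~Mitra, J.~A. Richards, S.~Bagchi, and S.~Sundaram, ``Distributed state estimation over time-varying graphs: Exploiting the age-of-information,'' arXiv:2001.07006, 2020.

\bibitem{liuhuang}
T.~Liu and J.~Huang, ``Distributed exponential state estimation of linear systems over jointly connected switching networks,'' arXiv:2205.00218, 2022.

\bibitem{chen}
Y.~Chen, T.~Liu, and J.~Huang, ``Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems,'' arXiv:2602.07975, 2026.

\bibitem{koo}
S.~Koo, J.~G. Lee, and H.~Shim, ``On stability of a distributed observer over switching networks: The case of commutative coupling,'' arXiv:2609.26065, 2026.

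\bibitem{do}
Y.~J. Do and J.~G. Lee, ``A distributed observer with random agent activations over random communication networks,'' arXiv:2611.11392, 2026.

\bibitem{zhao}
R.~Zhao, G.~Yang, B.~Chen, and T.~Parisini, ``Distributed output-feedback control for linear multichannel systems,'' arXiv:2611.18085, 2026.

\bibitem{gupta2}
V.~Gupta, N.~C. Martins, and J.~S. Baras, ``Optimal output feedback control using two remote sensors over erasure channels,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~7, 2009.

\bibitem{guptaN}
V.~Gupta, A.~F. Dana, J.~P. Hespanha, R.~M. Murray, and B.~Hassibi, ``Data transmission over networks for estimation and control,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~8, 2009.

\bibitem{ranade}
G.~Ranade and A.~Sahai, ``Control capacity,'' arXiv:1701.04187, 2017.

\bibitem{blondel}
V.~D. Blondel and J.~N. Tsitsiklis, ``The boundedness of all products of a pair of matrices is undecidable,'' \emph{Systems \& Control Letters}, vol.~41, no.~2, pp. 135--140, 2000.

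\bibitem{saturated}
V.~D. Blondel, O.~Bournez, P.~Koiran, and J.~N. Tsitsiklis, ``The stability of saturated linear dynamical systems is undecidable,'' \emph{J. Comput. Syst. Sci.}, vol.~62, no.~3, pp. 442--462, 2001.

\bibitem{pnueli}
A.~Pnueli and R.~Rosner, ``Distributed reactive systems are hard to synthesize,'' in \emph{Proc. 31st IEEE Symp. Foundations of Computer Science}, 1990, pp. 746--757.

\bibitem{berard}
B.~B\'erard, B.~Bollig, P.~Bouyer, M.~F\"ugger, and N.~Sznajder, ``Synthesis in presence of dynamic links,'' \emph{Information and Computation}, vol.~289, 2022.

\bibitem{bollig}
B.~Bollig, P.~Bouyer-Decitre, M.~F\"ugger, D.~Ghosh, T.~Nowak, and N.~Sznajder, ``Distributed LTL synthesis under arbitrary message adversaries,'' arXiv:2611.04561, 2026.

\bibitem{gafni}
E.~Gafni and E.~Koutsoupias, ``Three-processor tasks are undecidable,'' \emph{SIAM J. Comput.}, vol.~28, no.~3, pp. 970--983, 1999.

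\bibitem{coulouma}
\'E.~Coulouma, E.~Godard, and J.~Peters, ``A characterization of oblivious message adversaries for which consensus is solvable,'' \emph{Theoretical Computer Science}, vol.~584, pp. 80--90, 2015.

\bibitem{minsky}
M.~L. Minsky, \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{santoro}
N.~Santoro and P.~Widmayer, ``Time is not a healer,'' in \emph{Proc. 6th Symp. Theoretical Aspects of Computer Science}, 1989, pp. 304--313.

\bibitem{fugger}
M.~F\"ugger, T.~Nowak, and M.~Schwarz, ``Tight bounds for asymptotic and approximate consensus,'' \emph{J. ACM}, vol.~68, no.~6, 2021.

\bibitem{mayr}
E.~W. Mayr and A.~R. Meyer, ``The complexity of the word problems for commutative semigroups and polynomial ideals,'' \emph{Advances in Mathematics}, vol.~46, no.~3, pp. 305--329, 1982.

\end{thebibliography}
\end{document}
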